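# POSTERIOR CONSISTENCY AND THE PRICE OF A POWER LAW IN SPECIES SAMPLING PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The standard species sampling priors with power-law weights have inconsistent posteriors. We show that the power law is not the cause, and we determine what it does cost. We work on the real line, with a diffuse base measure, and measure rates in the Kolmogorov distance. A species sampling prior is a total variation limit of species sampling priors that are consistent at every distribution if and only if it is almost surely discrete. For $0<r<1/2$, it is a limit of species sampling priors that contract uniformly at rate $n^{-r}$ if and only if, in addition, its $i$th largest weight is almost surely $O(i^{-r-1/(1-r)})$. Among discrete species sampling priors whose $i$th weight is almost surely asymptotic to a positive multiple of $i^{-1/a}$, a rate $n^{-r}$ with $r\le1/2$ can hold at every distribution if and only if $r+1/(1-r)\le1/a$. In the same class, the Bernstein-von Mises theorem can hold at every distribution if and only if $a<2/5$. These limits are attained by priors that are absolutely continuous with respect to the Pitman-Yor process and arbitrarily close to it.

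*Key words and phrases:* Bayesian bootstrap, Bernstein-von Mises theorem, contraction rate, Gibbs partition, Pitman-Yor process, posterior consistency, species sampling prior.

## 1. Introduction

A leading reason to replace the Dirichlet process by another species sampling prior is to obtain weights that decay like a power, as those of the Pitman-Yor process do. Jang, Lee and Lee (2010) and James (2008) found that this process, with positive discount, is inconsistent at every continuous distribution other than its base measure. The first of these papers reached the same conclusion for the normalized inverse-Gaussian and generalized gamma processes. It closed by suggesting that the class of consistent species sampling priors might nevertheless be large, and by asking for flexible members of it.

Later work has concentrated on particular families. De Blasi, Lijoi and Prünster (2013) showed that Gibbs-type priors with negative discount can be consistent at continuous distributions, but such priors have finitely many atoms. Franssen and van der Vaart (2022) showed that the Pitman-Yor posterior can be biased on the $n^{-1/2}$ scale even at discrete distributions, and that a prior on the discount does not help. Zhang and Hu (2023) obtained related results for normalized random measures. All this suggests that one must choose between a power law and reliable inference.

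We study that choice over all species sampling priors on the real line, with rates measured in the Kolmogorov distance. For consistency there is no conflict. Every almost surely discrete species sampling prior becomes consistent at every distribution after an arbitrarily small change in total variation. For rates there is a conflict, governed by the function

$$\beta(r)=r+\frac1{1-r}.\tag{1.1}$$

If $r\le 1/2$, weights of order $i^{-1/a}$ are compatible with the rate $n^{-r}$ at every distribution exactly when $\beta(r)\le1/a$. Since $\beta(1/2)=5/2$, the critical index is $2/5$. It is not the value $1/2$ at which the unseen mass becomes of order $n^{-1/2}$. The lower bound holds for every species sampling prior, and the failure occurs at generic discrete distributions.

Three earlier ideas enter the proofs. The importance of the tail of a prior on the Dirichlet concentration parameter goes back to Freedman and Diaconis (1983); see also Linero (2026). The use of Baire category in consistency problems is due to Freedman (1965). The representation of Gibbs partitions given their discovery times is due to Griffiths and Spanò (2007).

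Section 2 fixes the setting. Section 3 modifies the Pitman-Yor and other Gibbs-type priors, and Section 4 treats general species sampling priors. The longer technical arguments are in the Appendix.

## 2. Species Sampling Priors and Their Posteriors

### 2.1. Species sampling prior

Fix a diffuse probability measure $\nu$ on $\mathbb R$. A species sampling prior $\Pi$ is the law of

$$P=\sum_{i\ge1}P_i\delta_{Z_i}+R\nu,$$

where $P_1\ge P_2\ge\cdots\ge0$, $R=1-\sum_iP_i\geq 0$, and the $Z_i$ are i.i.d. from $\nu$, independent of the weights. It is *proper* if $R=0$ a.s. It has a *power law of index* $a\in(0,1)$ if it is proper and $i^{1/a}P_i$ converges a.s. to a limit in $(0,\infty)$. Given $P$, the observations $X_1,X_2,\ldots$ are i.i.d. from $P$. Under a power law of index $a$, the number $K_n$ of distinct values among the first $n$ satisfies $\lim K_n/n^a\in(0,\infty)$ a.s. (Pitman (2006, Lemma 3.11)).

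### 2.2. Partition probabilities and the posterior

A sample $X=(X_1,\ldots,X_n)$ induces a partition with block sizes $\mathbf n=(n_1,\ldots,n_k)$. Its probability is the exchangeable partition probability function $p(\mathbf n)$. We write $1^k$ for $k$ singleton blocks.

We use the standard version of the posterior (Pitman (1996)). The weights, together with the masses $W_1,\ldots,W_k$ of the observed species, are drawn from their conditional law given the partition. The $W_j$ are put at the observed values, the other weights at fresh draws from $\nu$, and $R\nu$ is added. The *unseen mass* is $U=1-\sum_jW_j$. This version is defined for all samples when $p>0$, and we take $p>0$ to be part of any assertion of consistency or contraction.

Let $\|\cdot\|$ be the Kolmogorov norm, $\|\cdot\|_{TV}$ the supremum over Borel sets, and $\hat P_n$ the empirical distribution. The posterior *contracts at rate* $\epsilon_n$ at $P_0$ if

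$$\lim_{M\to\infty}\sup_n\mathbb E_{P_0}\Pi(\|P-P_0\|>M\epsilon_n\mid X)=0.$$

The rate is *uniform* if a supremum over all $P_0$ can be inserted after the limit. The *Bernstein-von Mises theorem* holds at $P_0$ if the posterior law of $\sqrt n(P-\hat P_n)(-\infty,\cdot\,]$ converges in $\ell^\infty(\mathbb R)$, in probability, to that of the $P_0$-Brownian bridge.

It is convenient to rescale marginal likelihoods. For a fixed partition, the *evidence* of an event is its joint probability with the partition, multiplied by $n!/\prod_j(n_j-1)!$. Posterior probabilities are ratios of evidences.

An *allocation* is an injection $\sigma$ from the blocks to the indices of the atoms. Put $m_i=n_j$ if $\sigma(j)=i$, put $m_i=0$ for unused $i$, and let $M_i=m_1+\cdots+m_i$. For fixed weights summing to one, the evidence of $\sigma$ is

$$\operatorname{Mult}(\mathbf m)\prod_jn_j,\tag{2.1}$$

where $\operatorname{Mult}(\mathbf m)$ is the multinomial probability of the counts $\mathbf m=(m_i)$.

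### 2.3. Examples

**Example 1 (Dirichlet process and Bayesian bootstrap).** For a positive integer $\theta$, the total evidence under $DP(\theta\nu)$ is $\theta^k/\binom{n+\theta-1}{n}$. The Bayesian bootstrap of Rubin (1981) is $P^\circ\sim DP(n\hat P_n)$. It satisfies the Bernstein-von Mises theorem at every $P_0$ (Lo (1987), Præstgaard and Wellner (1993)). Its cumulative weights are uniform order statistics, so the Dvoretzky-Kiefer-Wolfowitz inequality gives, for every sample,

$$\mathbb E\|P^\circ-\hat P_n\|\le Cn^{-1/2}.\tag{2.2}$$

By the gamma representation, $D\sim DP(\alpha+\alpha')$ and $D^\circ\sim DP(\alpha)$ can be coupled so that

$$\mathbb E\|D-D^\circ\|_{TV}\le|\alpha'|/(|\alpha|+|\alpha'|),\tag{2.3}$$

where $|\alpha|$ denotes total mass.

**Example 2 (Gibbs-type priors).** A Gibbs-type prior of index $a\in(0,1)$ is a prior with a power law of index $a$ and $p(\mathbf n)=V_{n,k}\prod_j(1-a)_{n_j-1}$ (Gnedin and Pitman (2006)). Here $(x)_m$ is the rising factorial. Examples are the process $PY(a,b,\nu)$ of Pitman and Yor (1997) and the normalized generalized gamma process, which for $a=1/2$ is the normalized inverse-Gaussian process. These examples arise by tilting a stable subordinator with a positive function of its total mass, so they are equivalent to $PY(a,0,\nu)$ (Pitman (2003)).

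Let $T_i$ be the time at which the $i$th species appears, and put $\tau_i=T_i-1-(i-1)a$. Proposition 3 of Griffiths and Spanò (2007) states that, given $T=(T_i)$, the weights in order of appearance are

$$\xi_i\prod_{h>i}(1-\xi_h),\qquad \xi_1=1,\qquad \xi_i\sim Beta(1-a,\tau_i)\ \text{ independently for }i\ge2.\tag{2.4}$$

Since $\tau_i\ge(1-a)(T_i-1)$ and $K_n/n^a$ converges, $\inf_{i\ge2}\tau_i/i^{1/a}>0$ a.s.

## 3. Posterior Contraction for Modified Pitman-Yor Priors

The function (1.1) increases from $1$ to $\infty$ on $(0,1)$. The solution of $\beta(r)=1/a$ is

$$r(a)=\frac{1+a-\sqrt{(1-a)^2+4a^2}}{2a}.$$

**Theorem 1.** *Let $\Pi$ be a Gibbs-type prior of index $a\in(0,1)$, and let $\varepsilon>0$. There are a constant $C$ and a species sampling prior $\Pi^*$, with a power law of index $a$ and $\|\Pi^*-\Pi\|_{TV}\le\varepsilon$, having the following property. For every $n$ and every sample, a draw $P$ from the posterior of $\Pi^*$ can be coupled with the Bayesian bootstrap so that*

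$$\mathbb E\|P-P^\circ\|_{TV}\le Cn^{-r(a)}.\tag{3.1}$$

*Hence $\Pi^*$ contracts uniformly at rate $n^{-\min(r(a),1/2)}$, and if $a<2/5$ it satisfies the Bernstein-von Mises theorem at every $P_0$. If $\Pi$ is a Pitman-Yor or normalized generalized gamma process, then $\Pi^*\ll\Pi$.*

**Remark 1.** In the last case $\Pi^*$ has every almost sure property of $\Pi$. Thus no almost sure property of Pitman-Yor weights forces inconsistency.

**Remark 2.** For the normalized inverse-Gaussian process the exponent is $r(1/2)=(3-\sqrt5)/2\approx0.382$. Corollary 4 shows that it cannot be improved.

From now on $\gamma=1-r$ and $\beta=\beta(r)$, so that $1/\beta<\gamma$. Constants $C$ may change from line to line and never depend on the sample. We need two lemmas, proved in the Appendix. For $1\le k\le n$ put

$$v_\theta=e^{-\theta^{1/\gamma}}\theta^k\Big/\binom{n+\theta}{n},\qquad \bar v=\sum_{\theta\ge1}v_\theta.$$

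**Lemma 1.** *Let $0<r<1$. There is $L=L(r)\geq 1$ such that the following hold with $t=k^\gamma/L$.*

(i) $\sum_{\theta\ge1}e^\theta v_\theta\le e^{Cn^\gamma}\bar v$.

(ii) *Suppose $0\le y_i\le n$ for $i\le J$ and $0\le y_i\le Ani^{-\beta}$ for $i>J$. Let*

$$H(s)=\sum_{S,\sigma} s^{k-|S|}\prod_{j\in S}y_{\sigma(j)},$$

*where the sum is over $S\subset\{1,\ldots,k\}$ and injections $\sigma:S\to\mathbb N$. Then, for $s\ge t$,*

$$H(s)\le s^k(1+Ln^2)^Je^{C(Akn/s)^{1/\beta}},\qquad H(t)\le(1+Ln^2)^Je^{C_An^\gamma}\bar v.$$

*Here $C$ depends only on $r$, and $C_A$ only on $r$ and $A$.*

For $A>0$, let $\Omega(A)$ be the event that $\tau_i\ge i^{1/a}/A$ for all $i\ge2$.

**Lemma 2.** (i) *Under $PY(a,0,\nu)$, every $\Omega(A)$ has positive probability.*

(ii) *Let $Q$, $D$, $w$ be independent, where the law of $Q$ is absolutely continuous with respect to $PY(a,0,\nu)$, $D\sim DP(\theta\nu)$, and $w$ has a density on $(0,1)$. Then the law of $wQ+(1-w)D$ is absolutely continuous with respect to $PY(a,0,\nu)$.*

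**Proof of Theorem 1.** Take $r=r(a)$, so that $\beta=1/a$, and assume $\varepsilon<1$.

*Step 1: the prior.* Choose $A_0\ge1$ so that $\Omega(A_0)$ has probability at least $1-\varepsilon/2$ under $\Pi$. For $\theta\ge1$ put $A_\theta=\theta^{1-1/\gamma}\le1$. Draw $\theta=0$ with probability $1-\varepsilon/2$, and otherwise draw $\theta\in\mathbb N$ with probabilities proportional to $e^{-\theta^{1/\gamma}}$.

- If $\theta=0$, draw $(Q,T)$ from $\Pi$ conditioned on $\Omega(A_0)$, and set $P=Q$.
- If $\theta\ge1$, draw $(Q,T)$ from $PY(a,0,\nu)$ conditioned on $\Omega(A_\theta)$. Set $P=wQ+(1-w)D$, with independent $w\sim Beta(1,\theta)$ and $D\sim DP(\theta\nu)$.

The times $T$ belong to an auxiliary sequence drawn from $Q$, not to the data. Given $T$, the weights of $Q$ are as in (2.4). Let $\Pi^*$ be the law of $P$. It is within $\varepsilon$ of $\Pi$, and Lemma 2 gives the power law and the absolute continuity.

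*Step 2: the evidence.* Let $S$ be the set of blocks that come from $Q$, let $\sigma$ allocate them to the atoms in (2.4), and let $m=\sum_i m_i$. We have $\mathbb Ew^m(1-w)^{n-m}=m!\,(\theta)_{n-m}/(\theta+1)_n$. Therefore the evidence of $(S,\sigma)$ given $(\theta,T)$ is

$$\theta^{k-|S|}\binom{n+\theta}{n}^{-1}f(\mathbf m)\prod_{j\in S}n_j,\qquad f(\mathbf m)=\prod_{i\ge2}\binom{M_i}{m_i}\frac{(1-a)_{m_i}(\tau_i)_{M_{i-1}}}{(1-a+\tau_i)_{M_i}}.\tag{3.2}$$

This includes $\theta=0$, with $0^0=1$. The terms with $S=\emptyset$ show that the total evidence is at least a constant times $\bar v$.

Put $x_1=1$ and $x_i=M_i/(M_i+\tau_i)$ for $i\ge2$. Since $(\tau_i)_{M_{i-1}}\le(1-a+\tau_i)_{M_{i-1}}$, the $i$th factor of $f$ is at most

$$\prod_{s=1}^{m_i}\frac{s-a}{s}\cdot\frac{M_{i-1}+s}{M_{i-1}+s+\tau_i-a}\ \le\ \prod_{s=1}^{m_i}\frac{M_{i-1}+s}{M_{i-1}+s+\tau_i}\ \le\ x_i^{m_i}.$$

With $\Delta=\sum_im_i(1-x_i)$, it follows that

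$$e^\Delta f(\mathbf m)\prod_{j\in S}n_j\le\prod_{i:m_i>0}m_i(x_ie^{1-x_i})^{m_i}.$$

Each factor on the right is at most $n$. Let $J=\lceil(2eA_0n)^{1/\beta}\rceil$. For $i>J$ we have $x_i\le A_\theta ni^{-\beta}\le1/(2e)$, so the factor is at most $ex_i\le eA_\theta ni^{-\beta}$. Lemma 1(ii) therefore applies, and $J\log(1+Ln^2)=O(n^\gamma)$.

Multiply (3.2) by $e^{\theta+\Delta}$ and sum over $(S,\sigma)$. If $\theta\le t$, the result is at most $e^tH(t)\le e^{Cn^\gamma}\bar v$. If $\theta>t$, then $A_\theta k/\theta=k\theta^{-1/\gamma}\le L^{1/\gamma}$, and the result is at most

$$e^\theta\binom{n+\theta}{n}^{-1}H(\theta)\le e^{Cn^\gamma}e^\theta\theta^k\binom{n+\theta}{n}^{-1}.$$

Average over $(\theta,T)$ and use Lemma 1(i). This gives $\mathbb E(e^{\theta+\Delta}\mid X)\le e^{Cn^\gamma}$, and by Jensen's inequality

$$\mathbb E(\theta+\Delta\mid X)\le Cn^\gamma.\tag{3.3}$$

*Step 3: the coupling.* Condition on $(\theta,T,S,\sigma)$, and let $\tilde X_j$ be the value of the $j$th block. Under the posterior, the variables

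$$w\sim Beta(1+m,\theta+n-m),\qquad D\sim DP\Big(\theta\nu+\sum_{j\notin S}n_j\delta_{\tilde X_j}\Big),\qquad\xi_i\sim Beta(1-a+m_i,\tau_i+M_{i-1})$$

are independent. The Bayesian bootstrap has the same form $w^\circ Q^\circ+(1-w^\circ)D^\circ$, with independent

$$w^\circ\sim Beta(m,n-m),\qquad D^\circ\sim DP\Big(\sum_{j\notin S}n_j\delta_{\tilde X_j}\Big),\qquad\xi_i^\circ\sim Beta(m_i,M_{i-1}).$$

Zero parameters have their usual degenerate meaning, and components of weight zero are ignored. We couple the corresponding pairs independently. By (2.3),

$$n\mathbb E|w-w^\circ|\le1+\theta,\qquad(n-m)\mathbb E\|D-D^\circ\|_{TV}\le\theta.$$

When $M_i>0$, the gamma representation provides $\xi_i'\sim Beta(m_i,\tau_i+M_{i-1})$ with $\xi_i'\le\min(\xi_i,\xi_i^\circ)$. Hence

$$M_i\mathbb E|\xi_i-\xi_i^\circ|\le M_i(\mathbb E\xi_i+\mathbb E\xi_i^\circ-2\mathbb E\xi_i')\le x_i+m_i(1-x_i).$$

Let $Q^{[i]}$ be $Q$ conditioned on its first $i$ atoms. It is the mixture of $Q^{[i-1]}$ and the $i$th atom, with weights $1-\xi_i$ and $\xi_i$. Define $Q^{\circ[i]}$ likewise, and put $d_i=M_i\mathbb E\|Q^{[i]}-Q^{\circ[i]}\|_{TV}$, with $d_i=0$ when $M_i=0$. Then $d_1=0$. Since $\mathbb E(1-\xi_i^\circ)=M_{i-1}/M_i$,

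$$d_i\le d_{i-1}+M_i\mathbb E|\xi_i-\xi_i^\circ|.$$

Letting $i\to\infty$ gives

$$m\mathbb E\|Q-Q^\circ\|_{TV}\le\Delta+\sum_i\min(1,A_0ni^{-\beta})\le\Delta+Cn^{1/\beta}.$$

Altogether, $n\mathbb E\|P-P^\circ\|_{TV}\le1+2\theta+\Delta+Cn^{1/\beta}$, and (3.3) proves (3.1). The remaining assertions follow from Example 1, the bound $\mathbb E\|\hat P_n-P_0\|\le Cn^{-1/2}$, and the fact that $r(a)>1/2$ for $a<2/5$. ∎

## 4. Posterior Consistency and Contraction for General Species Sampling Priors

We first identify the total variation closure of the class of everywhere consistent priors.

**Theorem 2.** *For a species sampling prior $\Pi$, the following are equivalent.*

(i) *$\Pi$ is proper.*

(ii) *$\Pi$ is a total variation limit of species sampling priors for each of which $\mathbb E(\|P-\hat P_n\|\mid X)\to0$ uniformly over all samples.*

(iii) *$\Pi$ is a total variation limit of species sampling priors that are weakly consistent at every $P_0$.*

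For the lower bounds, choose $z_0<z_1<\cdots$ with $\nu(-\infty,z_i]=1-1/(i+2)$. Let $\mathcal D$ be the set of distributions on $\{z_1,z_2,\ldots\}$, which is complete in total variation. Let $\mu$ be $\nu$ conditioned on $(z_0,\infty)$. We sometimes use the condition

$$n^rP(-\infty,z_0]\to0\ \text{ in posterior probability, when the sample is drawn from }\mu.\tag{4.1}$$

**Theorem 3.** *Let $0<r\le1/2$, and let $\Pi$ be a species sampling prior.*

(i) *Suppose the posterior contracts at rate $n^{-r}$ at every $P_0$ in a non-meagre subset of $\mathcal D$. Then, with positive prior probability, $R=0$ and $P_i=O(i^{-\beta(r)})$.*

(ii) *If (4.1) also holds, then with positive prior probability $P_i=o(i^{-\beta(r)})$.*

(iii) *If the posterior contracts uniformly at rate $n^{-r}$, then $R=0$ and $P_i=O(i^{-\beta(r)})$ almost surely.*

**Corollary 4.** *Fix $a\in(0,1)$, and consider the species sampling priors with a power law of index $a$.*

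(i) *For $0<r\le1/2$, some such prior contracts at rate $n^{-r}$ at every $P_0$ if and only if $r\le r(a)$. If $r>r(a)$, each of them fails on a residual subset of $\mathcal D$.*

(ii) *If $a\ge2/5$, none of them contracts at a rate $o(n^{-r(a)})$ at every $P_0$.*

(iii) *Some such prior satisfies the Bernstein-von Mises theorem at every $P_0$ if and only if $a<2/5$.*

The necessary condition in Theorem 3(iii) is also sufficient, up to approximation, with no structural assumption on the prior.

**Theorem 5.** *Let $0<r<1/2$. A species sampling prior is a total variation limit of species sampling priors that contract uniformly at rate $n^{-r}$ if and only if, almost surely, $R=0$ and $P_i=O(i^{-\beta(r)})$.*

**Remark 3.** The two terms of (1.1) have an informal explanation. Consider the probability that the first $k$ observations are singletons in a sample of size $k+m$. If the rate is $n^{-r}$, each of the $k$ discoveries costs a factor of about $k^{-r}$ or less. Later observations must then avoid these singletons. Their posterior mass tracks their empirical mass until $m\approx k^{1/(1-r)}$, which costs a further factor $(k/m)^k$. On the other hand, weights $i^{-\beta}$ give the event a probability of roughly $k^{(1-\beta)k}$. The two estimates are compatible only if $\beta\ge r+1/(1-r)$.

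The proofs use the next lemma and proposition, which are proved in the Appendix.

**Lemma 3.** (i) *If the sample lies in $(z_0,\infty)$, then $\Pi(U>x\mid X)\le2\Pi(P(-\infty,z_0]>x/2\mid X)$.*

(ii) *Let $\mathbf n'$ extend $\mathbf n$ by $h$ new singletons and any number of repeats of old species. Suppose that, given $\mathbf n'$, the mass outside the old species is at most $x$ with probability at least $c$. Then $p(\mathbf n')\le x^hp(\mathbf n)/c$.*

(iii) *If (4.1) holds for some $0\le r\le1/2$, then $p(1^k)^{1/k}=o(k^{-r})$ and $\Pi$ is proper.*

Let $P^*\in\mathcal D$ have finite support and weights $q_1\ge\cdots\ge q_d>0$. Write $B(\rho)$ for the set of ranked sequences $(Q_i)$ with $Q_i\ge(1-\rho)q_i$ for $i\le d$.

**Proposition 6.** *Let $0<r\le1/2$, $0<\delta\le1/2$ and $\epsilon_n=Mn^{-r}$. Suppose that*

$$\mathbb E_{P_0}\Pi(\|P-P_0\|>\epsilon_n/2\mid X)\le1/100\tag{4.2}$$

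*for all $n$ and all $P_0\in\mathcal D$ with $P_0\ge(1-\delta)P^*$. Then, almost surely on the event $(P_i)\in B(\delta/4)$, we have $R=0$ and $P_i=O(i^{-\beta})$. If (4.1) holds, $O$ can be replaced by $o$.*

**Proof of Theorem 2.** The Glivenko-Cantelli theorem shows that (ii) implies (iii). Weak consistency at $\mu$ gives (4.1) with $r=0$, and hence properness by Lemma 3. Properness is preserved by total variation limits, so (iii) implies (i).

Assume (i), and fix $\varepsilon>0$. By Egorov's theorem, we can condition $\Pi$ on an event of probability at least $1-\varepsilon$ on which $\sum_{i>J}P_i\le\eta_J$, for a deterministic sequence $\eta_J\to0$. Call the result $\Pi_1$.

Under $\Pi_1$ we have $\mathbb Eu^{K_n}\le u^J(1+u\eta_J)^n$ for all $J$ and $u\ge1$. So there is a nondecreasing sequence $u_n\to\infty$, with $1\le u_n\le\sqrt n$, such that $\mathbb Eu_n^{2K_n}=e^{o(n)}$. Take

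$$\Pi^*=(1-\varepsilon)\Pi_1+\varepsilon\sum_{\theta\ge1}\pi_\theta DP(\theta\nu),\qquad\pi_\theta\propto e^{-\theta\sqrt{u_\theta}}.$$

The component $\theta=\lceil n/u_n\rceil$ has evidence at least $(n/u_n)^ke^{-o(n)}$, uniformly in the partition.

Fix $\eta>0$ and let $E=\{\sum_i|P_i-m_i/n|>\eta\}$. Choose $J$ with $\eta_J<\eta/4$, and apply Hoeffding's inequality to the subsets of the first $J$ atoms. This shows that the probability of $E$ under $\Pi_1$ is exponentially small in $n$.

Each count vector arises from at most $k!$ allocations, and $\prod_j n_j\le(n/k)^k$. By (2.1), the evidence of $E$ under $\Pi_1$ is thus at most $n^k\mathbb P(K_n=k,E)$. Its posterior probability is at most

$$e^{o(n)}u_n^k\,\mathbb P(K_n=k,E)\le e^{o(n)}\{\mathbb Eu_n^{2K_n}\,\mathbb P(E)\}^{1/2}\to0.$$

The ratio of the evidences of the components $\theta+1$ and $\theta$ is at most $\exp(k/\theta-\sqrt{u_\theta})$. For large $n$, this is below $e^{-1}$ whenever $\theta\ge\eta n$. Hence the posterior probability of $\theta>2\eta n$ tends to zero uniformly. Now (2.2) and (2.3) give (ii). ∎

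**Proof of Theorem 3.** By Fatou's lemma, $\mathbb E_{P_0}\Pi(\|P-P_0\|>x\mid X)$ is lower semicontinuous in $P_0\in\mathcal D$. For each integer $M$, the set of $P_0$ satisfying (4.2) for all $n$ is therefore closed. These sets cover the points at which the rate holds, so in case (i) one of them has an interior point.

That set contains a finitely supported $P^*$ and, for some $\delta\le 1/2$, all $P_0\ge(1-\delta)P^*$ in $\mathcal D$. Moreover, $B(\delta/4)$ has positive prior probability. Indeed, by (4.2) at $P^*$ it has positive posterior probability for some sample, and the posterior law of the ranked weights is absolutely continuous with respect to their prior law. Proposition 6 now gives (i) and (ii).

In case (iii), contraction at $\mu$ and Lemma 3(iii) show that $\Pi$ is proper. Condition (4.2) holds for every $P^*$ with $\delta=1/2$. The sets $B(1/8)$ with rational $q$ form a countable cover of the ranked sequences that sum to one, and Proposition 6 applies to each. ∎

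**Proof of Corollary 4.** The existence statements follow from Theorem 1. The rest of (i) is Theorem 3(i). A rate $o(n^{-r(a)})$ at $\mu$ implies (4.1) with $r=r(a)$, so (ii) follows from Theorem 3(ii).

Finally, suppose the Bernstein-von Mises theorem holds everywhere. Then the rate $n^{-1/2}$ holds on $\mathcal D$. Also, (4.1) holds with $r=1/2$, because under $\mu$ both the empirical distribution function and the limiting bridge vanish at $z_0$. Theorem 3(ii) gives $P_i=o(i^{-5/2})$ with positive probability, so $a<2/5$. ∎

Necessity in Theorem 5 follows from Theorem 3(iii), since almost sure properties pass to total variation limits. Sufficiency is proved in the Appendix.

## 5. Conclusion

The species sampling priors that are consistent at every distribution are dense, in total variation, among the proper ones. The decay of the weights matters only when a rate is required, and (1.1) gives the exact trade-off. In particular, a power law of index $a$ can coexist with the Bernstein-von Mises theorem at every distribution precisely when $a<2/5$.

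Two matters are not settled here. Theorem 5 excludes the endpoint $r=1/2$, which we attain only for Gibbs-type priors. Also, our priors were designed to reach the bounds, and we have not studied posterior computation for them.

## Appendix

### A.1. Proofs of the lemmas

**Proof of Lemma 1.** By convexity, $v_{\theta+1}/v_\theta\le\exp(k/\theta-\theta^{1/\gamma-1})$. This is at most $e^{-2}$ for $\theta\ge Cn^\gamma$ when $C$ is large, which proves (i).

For (ii), each index $i$ is either unused or receives one of $k$ blocks, so $H(s)\le s^k\prod_i(1+ky_i/s)$. The first $J$ factors are at most $1+Ln^2$. For the others, use

$$\sum_{i\ge1}\log(1+ui^{-\beta})\le\int_0^\infty\log(1+ux^{-\beta})\,dx=Cu^{1/\beta}.$$

This proves the first bound.

Next take $\theta=\lceil k^\gamma\rceil$. We have $\binom{n+\theta}{n}\le(n+1)^\theta$ and, by Young's inequality, $2k^\gamma\log(n+1)\le k+Cn^\gamma$. Hence

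$$\bar v\ge k^{\gamma k}\exp\{-(2^{1/\gamma}+1)k-Cn^\gamma\}.$$

With $L=\exp(2^{1/\gamma}+2)$, this reads $t^ke^k\le e^{Cn^\gamma}\bar v$. Finally, put $\eta=1/(\beta\gamma)<1$. Since $\beta=1-\gamma+1/\gamma$,

$$C(Akn/t)^{1/\beta}=C(AL)^{1/\beta}k^{1-\eta}(n^\gamma)^\eta\le k+C_An^\gamma.$$

The second bound follows. ∎

**Proof of Lemma 2.** (i) Let $\eta$ be the mass outside the first species; it has the $Beta(a,1-a)$ law. Given $\eta$, the observations $X_2,X_3,\ldots$ avoid that species independently with probability $\eta$. Those that do so form an independent $PY(a,a,\nu)$ sequence, with discovery times $T_i'$.

By the maximal inequality for averages, with conditional probability at least $1/2$, at most $2\eta s$ of $X_2,\ldots,X_{s+1}$ avoid the first species, simultaneously for all $s$. On this event $T_i-1\ge T'_{i-1}/(2\eta)$ for all $i\ge2$. Now $\inf_{i\ge2}T'_{i-1}/i^{1/a}>0$ a.s., and $\eta$ is arbitrarily small with positive probability. This proves (i).

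(ii) Two Poisson processes with positive intensities $\rho_0,\rho_1$ have equivalent laws if $\int(\sqrt{\rho_1}-\sqrt{\rho_0})^2<\infty$ (Takahashi (1990)). Take $\rho_0(s)=s^{-1-a}$ and $\rho_1(s)=\rho_0(s)+\theta s^{-1}e^{-s}$. The integrand is at most $\theta^2s^{a-1}e^{-2s}$, so the criterion holds.

Normalizing the first process gives $PY(a,0,\nu)$. Normalizing the second gives $w'Q'+(1-w')D'$, with independent $Q'\sim PY(a,0,\nu)$ and $D'\sim DP(\theta\nu)$. The total mass of the gamma process is independent of $D'$ and of the stable process. Hence $w'$ has a positive density on $(0,1)$ given $(Q',D')$, and the law of $(w,Q,D)$ is absolutely continuous with respect to that of $(w',Q',D')$. ∎

**Proof of Lemma 3.** (i) Given the weights, $P(-\infty,z_0]$ is symmetrically distributed about $U/2$, because $\nu(-\infty,z_0]=1/2$.

(ii) The joint probability of the larger partition and the stated event is at least $cp(\mathbf n')$. It is at most $x^hp(\mathbf n)$, since $h$ specified observations must fall outside the old species.

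(iii) Given $1^n$, symmetry yields $\mathbb EW_n\le1/n$. Together with (i), this shows that $U+W_n=o(n^{-r})$ in posterior probability. By (ii), $p(1^n)/p(1^{n-1})=o(n^{-r})$, and multiplying gives the first claim. The second follows from $p(1^k)\ge\mathbb ER^k$. ∎

### A.2. Proof of Proposition 6

Assume (4.2) throughout. The first step transfers this assumption from distributions in $\mathcal D$ to partitions with marked singletons.

**Lemma 4.** *Let $(Q_i)$ be a ranked sequence with sum at most one, and let $\lambda\in(0,1)$ satisfy $(1-\lambda)Q_i\ge(1-\delta)q_i$ for $i\le d$. Mark each of $n$ indices independently with probability $\lambda$. Make the marked indices singletons, and partition the others by sampling from $Q$, any leftover mass being diffuse.*

*With probability at least $0.9$ the result is good, meaning that its posterior gives probability at least $1/2$ to the event*

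$$U\le\epsilon_n,\qquad Y\ge\lambda-\epsilon_n,\qquad P_i'\ge(1-\lambda)Q_i-\epsilon_n\quad(i\le d).\tag{A.1}$$

*Here $Y$ is the total mass of the marked species, and $(P_i')$ are the ranked weights left after deleting them.*

**Proof.** For $N>d$, construct a finitely supported $P_0\in\mathcal D$ as follows. Put the masses $(1-\lambda)Q_i$, $i\le d$, at the corresponding atoms of $P^*$. Put those with $d<i\le N$ at further points. Spread $(1-\lambda)(1-\sum_{i\le N}Q_i)$ evenly over $N$ more points. Choose $N'\ge N$ with $z_{N'}$ beyond all these points, and spread $\lambda$ evenly over $N$ points in $[z_{N'},\infty)$. Then $P_0\ge(1-\delta)P^*$.

Mark the observations that fall in $[z_{N'},\infty)$. As $N\to\infty$, the law of the marked partition converges to the one in the lemma.

If $\|P-P_0\|\le\epsilon_n/2$, the last condition in (A.1) holds and $P[z_{N'},\infty)\ge\lambda-\epsilon_n/2$. The difference $P[z_{N'},\infty)-Y$ is nonnegative, with posterior mean at most $\nu[z_{N'},\infty)\to0$. By Lemma 3(i), the expected posterior probability of $U>\epsilon_n$ is at most $0.02$.

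There are finitely many marked partitions, so we may pass to the limit. The expected posterior probability that (A.1) fails is then at most $0.03$, and Markov's inequality completes the proof. ∎

In the Bayesian model, let $Y_k=P\{X_1,\ldots,X_k\}$. Let $Q^{(k)}$ be the ranked weights of $P$ conditioned on the complement of $\{X_1,\ldots,X_k\}$. Define

$$\varphi(m,k,\rho)=\mathbb E\big[(1-Y_k)^m;\ X_1,\ldots,X_k\text{ distinct},\ Q^{(k)}\in B(\rho)\big].$$

This is the probability that $Q^{(k)}\in B(\rho)$ and the first $k$ observations are singletons among the first $k+m$. Clearly $\varphi(m,k,\rho)\le p(1^k)$.

**Lemma 5.** *For large $k$ and $m\ge2k/\delta$, $\varphi(m,k,\delta/2)\le(Ck^{-r})^k$.*

**Proof.** Apply Lemma 4 with $Q=q$ and $\lambda=\delta$. The vector $(m_1,\ldots,m_d,k)$ of the $d$ counts and the number of marks is multinomial. With probability at least $3/4$, it is within Euclidean distance $2\sqrt n$ of its mean $n((1-\delta)q,\delta)$. So some good vector lies within that distance.

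Choose such a vector for each $n=\Lambda\ell^2$, $\ell\ge1$, where $\Lambda$ is a large integer. Call the corresponding partition $\mathbf n_\ell$, and let $k_\ell$ be its number of marks. For large $\Lambda$, all coordinates are positive and increase with $\ell$. Moreover,

$$k_\ell\ge\delta\Lambda\ell^2/2,\qquad h_\ell:=k_\ell-k_{\ell-1}\le C\ell.$$

By symmetry, given $\mathbf n_\ell$, the last $h_\ell$ marked species have expected total mass at most $h_\ell/k_\ell\le Ck_\ell^{-r}$. Here we used $r\le1/2$. Hence, with posterior probability at least $1/4$, the mass outside the species of $\mathbf n_{\ell-1}$ is at most $Ck_\ell^{-r}$. Lemma 3(ii) gives

$$p(\mathbf n_\ell)\le4(Ck_\ell^{-r})^{h_\ell}p(\mathbf n_{\ell-1}),\qquad\text{and so}\qquad p(\mathbf n_\ell)\le C^{k_\ell}(k_\ell!)^{-r}.$$

Given $k$, take the largest $\ell$ with $k_\ell\le k$. Then $k-k_\ell=O(\sqrt k)$, so $p(\mathbf n_\ell)\le(Ck^{-r})^k$. The counts of $\mathbf n_\ell$ have sum $m'=m_1+\cdots+m_d\le2k/\delta\le m$, and

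$$p(\mathbf n_\ell)\ge p(m_1,\ldots,m_d,1^k)\ge(q_d/2)^{m'}\varphi(m',k,\delta/2)\ge(q_d/2)^{2k/\delta}\varphi(m,k,\delta/2).\qquad∎$$

**Lemma 6.** *For large $k$ and $m=\lfloor k^{1/\gamma}\rfloor$, there are $m'\ge2k/\delta$ and $k'\le k$, with $k-k'=O(\sqrt k\log^2k)$, such that*

$$\varphi(m,k,\delta/4)\le(Ck/m)^k\varphi(m',k',\delta/2).$$

**Proof.** Put $h=1/\log k$, $u=\lceil4\sqrt k\rceil$ and $m_s=\lfloor me^{-sh}\rfloor$. Let $S$ be the last $s$ with $m_s\ge2k/\delta$. Then $hS=\log(m/k)+O(1)$ and $S=O(\log^2k)$. Starting from $k_0=k$ and $\rho_0=\delta/4$, we construct $k_{s+1}\in[k_s-2u,k_s]$ and $\rho_{s+1}$ for $s<S$.

At step $s$, put

$$n=m_s+k_s-2u,\qquad\lambda_s=(k_s-u)/n,\qquad\rho_{s+1}=\rho_s+3\epsilon_n/q_d.$$

For large $k$ we have $n\ge m_s$ and $\lambda_s\le\delta/2$. All $\rho_s$ are at most $\delta/2$, since $Sk^{-r}\to0$.

Call a partition of $n$ indices, some of them marked, *acceptable* if the marked indices are singletons and its posterior gives probability at least $1/2$ to

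$$G=\{Y\ge\lambda_s-\epsilon_n,\ (P_i'/(1-Y))_i\in B(\rho_{s+1})\}.$$

If $Q\in B(\rho_s)$, Lemma 4 applies with $\lambda=\lambda_s$. Every good partition is then acceptable, because (A.1) gives

$$P_i'/(1-Y)\ge(1-\rho_s)q_i-3\epsilon_n\qquad(i\le d).$$

Note that acceptability does not depend on $Q$.

Let $F$ be the event whose probability is $\varphi(m_s,k_s,\rho_s)$. Given $F$, $P$ and $X_1,\ldots,X_{k_s}$, the next $m_s$ observations are i.i.d. from a distribution with weights $Q^{(k_s)}\in B(\rho_s)$. For $j\in I=[k_s-2u,k_s]$, let $D_j$ be the subsample consisting of $X_1,\ldots,X_j$, which we mark, and the $n-j\le m_s$ observations following $X_{k_s}$.

Let $K\sim Bin(n,\lambda_s)$ be independent of everything else. By Chebyshev's inequality, $\mathbb P(K\notin I)\le1/16$. Lemma 4 then yields

$$\mathbb P(K\in I,\ D_K\text{ acceptable}\mid F)\ge1/2.$$

So there is $j\in I$, which we take as $k_{s+1}$, such that

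$$\varphi(m_s,k_s,\rho_s)\le2\,\mathbb P(D_j\text{ acceptable})\le4\,\mathbb E\big[(1-Y_j)^{n-j};\ X_1,\ldots,X_j\text{ distinct},\ G\big].$$

The second inequality uses exchangeability and the definition of the posterior. Put $l_s=m_s-m_{s+1}-2u$, so that $l_s=hm_s(1+O(h))$ and $n-j\ge m_{s+1}+l_s$. We obtain

$$\varphi(m_s,k_s,\rho_s)\le4\exp\{-(\lambda_s-Mm_s^{-r})l_s\}\,\varphi(m_{s+1},k_{s+1},\rho_{s+1}).\tag{A.2}$$

Now $\lambda_sm_s\ge k-k^2/m_s-(2S+1)u$. Therefore

$$\sum_{s<S}(\lambda_s-Mm_s^{-r})l_s\ge h\sum_{s<S}\Big\{k-Chk-\frac{k^2}{m_s}-(2S+1)u-Cm_s^\gamma\Big\}\ge k\log\frac mk-Ck.$$

In the last step we used $h^2S=O(1)$ and $hS^2u=o(k)$, together with the geometric sums $h\sum_s m_s^{-1}=O(1/k)$ and $h\sum_s m_s^\gamma=O(m^\gamma)=O(k)$. Multiply the inequalities (A.2), note that $4^S\le C^k$, and take $(m',k')=(m_S,k_S)$. ∎

**Proof of Proposition 6.** Let $m=\lfloor k^{1/\gamma}\rfloor$. Since $(k-k')\log k=o(k)$, Lemmas 5 and 6 give

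$$\varphi(m,k,\delta/4)\le(c_kk^{1-\beta})^k\tag{A.3}$$

with $c_k$ positive and bounded. Under (4.1), we may use $\varphi(m',k',\delta/2)\le p(1^{k'})$ and Lemma 3(iii) in place of Lemma 5. This gives (A.3) with $c_k\to0$.

Let $g(x)=R+\sum_iP_i1\{P_i\le x\}$. Fix $c\in(0,1]$ and put $x_k=ck^{-\beta}$. Given $P$, the probability that $X_1,\ldots,X_k$ are distinct and each has mass at most $x_k$ is at least $(g(x_k)-kx_k)_+^k$.

On this event, for large $k$, we have $(1-Y_k)^m\ge e^{-2k}$, because $kx_k\le1/2$ and $mx_k\le1$. If also $(P_i)\in B(\delta/4)$, then none of the first $d$ atoms is deleted, so $Q^{(k)}\in B(\delta/4)$. Thus

$$\mathbb E\big[(g(x_k)-kx_k)_+^k;\ (P_i)\in B(\delta/4)\big]\le(e^2c_kk^{1-\beta})^k.$$

By Markov's inequality and the Borel-Cantelli lemma, almost surely on $B(\delta/4)$,

$$g(x_k)\le(c+2e^2c_k)k^{1-\beta}\quad\text{for all large }k.$$

Since $g$ is monotone and $x_{k+1}/x_k\to1$,

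$$\limsup_{x\to0}x^{1/\beta-1}g(x)\le c^{1/\beta-1}\big(c+2e^2\limsup_k c_k\big).$$

The left side is therefore finite. If $c_k\to0$, letting $c\to0$ along a sequence shows that it is zero. In either case $R=0$.

Finally, $\#\{i:x/2<P_i\le x\}\le2g(x)/x$. Summing over dyadic intervals shows that $\#\{i:P_i>x\}$ is $O(x^{-1/\beta})$, or $o(x^{-1/\beta})$ in the second case. This is the assertion. ∎

### A.3. Proof of sufficiency in Theorem 5

Fix $\varepsilon\in(0,1)$. Condition the prior on an event of probability at least $1-\varepsilon$ on which its ranked weights, now written $Q_i$, satisfy $Q_i\le Ai^{-\beta}$ for all $i$. Put $S_I=Q_1+\cdots+Q_I$. These sums are bounded below by a positive constant.

For $J\in\{1,2,4,\ldots\}$, define $\Pi_J$ by the unranked weights

$$P_i=S_JD_i\quad(i\le J),\qquad P_i=Q_i\quad(i>J),$$

where $D$ is independent of $Q$ and uniform on the simplex. Thus $\Pi_1$ is the conditioned prior. Take

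$$\Pi^*=(1-\varepsilon)\Pi_1+\frac\varepsilon2\sum_{J\ge2}\omega_J\Pi_J+\frac\varepsilon2\sum_{\theta\ge1}\pi_\theta DP(\theta\nu),$$

where $\omega_J\propto J^{-(3\beta+2)J}$ and $\pi_\theta\propto e^{-\theta^{1/\gamma}}$. This prior is within $2\varepsilon$ of the original one. It suffices to prove that $n\mathbb E(\|P-\hat P_n\|\mid X)\le Cn^\gamma$ for all samples and all large $n$.

Let $J_n$ be the least power of two that is at least $n^{1/\beta}$, and put $J'=\max(J,J_n)$.

*Step 1: small atoms receive few observations.* The Dirichlet component $\theta$ has evidence between constant multiples of $v_\theta$ and $(n+1)v_\theta$. So the total evidence is at least a constant times $\bar v$.

Under $\Pi_J$ we have $nP_i\le A$ for $i>J'$, and

$$\operatorname{Mult}(\mathbf m)\le\prod_{i>J'}(nP_i)^{m_i}/m_i!.$$

Hence $e^{n-M_{J'}}$ times (2.1) is at most $\prod_jy_{\sigma(j)}$, where $y_i=n$ for $i\le J'$ and $y_i=e^{1+eA}Ani^{-\beta}$ for $i>J'$. By Lemma 1(ii), the sum over $\sigma$ is at most $H(t)\le n^{3J'}e^{Cn^\gamma}\bar v$.

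For $J\le J_n$ we have $e^Jn^{3J'}=e^{O(n^\gamma)}$. For $J>J_n$ we have $n\le J^\beta$, so $\omega_Je^Jn^{3J}\le C(e/J^2)^J$, which is summable.

Let $\Xi=J+n-M_{J'}$ on the component $\Pi_J$, and $\Xi=\theta$ on the Dirichlet components. The preceding bounds and Lemma 1(i) give $\mathbb E(e^\Xi\mid X)\le e^{Cn^\gamma}$, and so

$$\mathbb E(\Xi\mid X)\le Cn^\gamma.\tag{A.4}$$

By (2.2) and (2.3), this disposes of the Dirichlet components.

*Step 2: large atoms fit their counts.* For a power of two $I$ with $J<I\le J_n$, put $p_i^I=P_i/S_I$ and

$$\Lambda_I=\sum_{i\le I}m_i\log\frac{m_i}{M_Ip_i^I}.$$

If $D$ is uniform on the simplex with $I$ coordinates, then

$$\prod_{i\le I}(p_i^I)^{m_i}=e^{-\Lambda_I}\prod_{i\le I}\Big(\frac{m_i}{M_I}\Big)^{m_i}\le e^{-\Lambda_I}\frac{\prod_{i\le I}m_i!}{M_I!}\le e^{-\Lambda_I}(n+1)^I\,\mathbb E\prod_{i\le I}D_i^{m_i}.$$

The remaining factor of the likelihood, $S_I^{M_I}\prod_{i>I}Q_i^{m_i}$, is the same under $\Pi_J$ and $\Pi_I$. Comparison with the component $\Pi_I$ therefore gives

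$$\Pi^*(J<I,\ \Lambda_I>C_1I\log n\mid X)\le(n+1)^In^{-C_1I}\cdot2/(\varepsilon\omega_I)\le n^{-2}$$

for a large constant $C_1$. Outside an event of posterior probability $1/n$, we thus have $\Lambda_I\le C_1I\log n$ for all such $I$.

*Step 3: summing over scales.* For powers of two $I$ with $J\le I\le J'$, let

$$N_I=\Big\|\sum_{i\le I}(M_IP_i/S_I-m_i)\delta_{Z_i}\Big\|,$$

where $Z_i$ is the posterior location of the $i$th atom. Given $(J,Q,\sigma)$, the vector $D$ is Dirichlet with parameters $1+m_i$. By (2.2) and (2.3), the conditional mean of $N_J$ is at most $J+C\sqrt n$.

For $J<I\le J_n$, separating the indices above $I/2$ gives

$$N_I\le N_{I/2}+2\sum_{I/2<i\le I}|M_Ip_i^I-m_i|.$$

The Hellinger bound for the Kullback-Leibler divergence gives

$$\sum_{i\le I}\Big(\sqrt{M_Ip_i^I}-\sqrt{m_i}\Big)^2\le\Lambda_I.$$

Also $\sum_{I/2<i\le I}M_Ip_i^I\le CnI^{1-\beta}$, because $P_i=Q_i$ for these $i$. By the Cauchy-Schwarz inequality, outside the exceptional event of Step 2,

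$$N_I-N_{I/2}\le C(nI^{1-\beta}\Lambda_I)^{1/2}+2\Lambda_I\le C(\sqrt n+n^{1/\beta})\log n.$$

There are $O(\log n)$ values of $I$, and $\gamma>\max(1/2,1/\beta)$. Hence $N_{J'}\le N_J+Cn^\gamma$ outside that event.

Finally,

$$n\|P-\hat P_n\|\le N_{J'}+2(n-M_{J'})+2n(1-S_{J'}),$$

and $n(1-S_{J'})\le CnJ_n^{1-\beta}\le Cn^{1/\beta}$. The exceptional event contributes at most one to $n\mathbb E(\|P-\hat P_n\|\mid X)$. Together with (A.4), this proves the required bound. ∎
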